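\documentclass[a4paper,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\s}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CW}{\mathrm{CW}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf 1}

\title{Forgetting finite infection histories in a spin-glass model of immune networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Finitely connected immune networks are thought to break ergodicity only weakly, and so to allow homeostasis. We determine when this is true. We study the Glauber dynamics after the antigens are cleared, taking the thermodynamic limit at fixed time. The initial state may be anything that a local rule can prepare, which covers a quench and every infection of finite duration with i.i.d.\ antigen loads. The critical surface $\Lambda=1$ predicted by the replica method is the exact dynamical threshold. For $\Lambda<1$, also above percolation, the network forgets its initial state and approaches equilibrium in a time independent of its size. The time-averaged memory, maximized over these initial states, decays as $\exp[-(1+o(1))\sqrt{(c/2\beta)\ln t}\,\ln\ln t]$, where $c$ is the mean pattern size and $\beta$ the inverse noise level. A pattern of large size $k$ is forgotten on the time scale $\exp[(1+o(1))\beta k^2/2c]$. For $\Lambda>1$ the decoupled state is never approached, and the autocorrelation stays above a positive constant in the limit of large age. The surface itself and non-local initial states are not treated.
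\end{abstract}

\maketitle

Since Parisi's early network model \cite{parisi}, statistical mechanics has produced a family of spin glasses in which T-cells coordinate B-cells much as neurons recall stored patterns \cite{multi,long,scalefree}. For the finitely connected member of this family, Agliari, Annibale, Barra, Coolen and Tantari \cite{AABCT} predicted by the replica method a critical surface, beyond the percolation threshold, up to which extensively many B-clones are controlled without interference. They also proposed a dynamical picture. Each clone is handled by finitely many spins, so barriers should stay finite, ergodicity should be broken only weakly, and spontaneous switches should keep the repertoire in balance. In this paper we find the parameters for which that picture is right, and we compute its time scales.

The biological issue is homeostasis. During an infection, antigens polarize the T-cells that signal to the relevant B-clones. Once the antigens are cleared, this polarization must fade in a time that does not grow with the repertoire. Below percolation this is automatic, because the network splits into finite pieces. Above percolation a clone may be held in place by its neighbours, which are held by theirs, and an equilibrium calculation cannot exclude that the network is trapped.

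The dynamics of these networks has been analysed at low and medium load \cite{BA}, and finitely connected spin systems have been treated by approximate closure schemes \cite{DRA}. The closest rigorous results that we know concern pair interactions. On regular trees with free boundary, the spectral gap stays positive up to the Kesten--Stigum threshold \cite{BKMP,MSW}. For ferromagnets, suitably biased initial states relax to the plus phase \cite{CM,LS}. For the Viana--Bray spin glass, fast mixing was proved in \cite{LMRW} up to a constant fraction of the critical inverse temperature. None of these covers the present model, whose interactions are cliques of unbounded size.

Let us consider $N$ T-clones with states $\s_i=\pm1$, and $\lfloor\alpha N\rfloor$ B-clones labelled by $\mu,\nu$. The cytokine signals $\xi_i^\mu$ are independent, equal to $+1$ and to $-1$ with probability $c/2N$ each, and zero otherwise. The nonzero signals are the links of a bipartite graph $\B$. We write $\partial\mu$ for the neighbours of $\mu$, and call $k_\mu=|\partial\mu|$ the size of pattern $\mu$. With the B-clones integrated out, the Gibbs measure is
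\[
\pi(\s)=\frac1{\mathcal Z}\exp\Big(\frac J2\sum_\mu M_\mu^2\Big),\qquad M_\mu=\sum_i\xi_i^\mu\s_i,\qquad J=\frac\beta c .
\]
The parameters $\alpha,c,\beta\in(0,\infty)$ are fixed. Each spin is resampled at rate one from its conditional law under $\pi$. We denote by $p_t$ the law of $\s(t)$ given $\xi$ and $\s(0)$.

An isolated pattern of size $k$ is, up to signs, a Curie--Weiss ferromagnet $\CW_k(\tau)\propto\exp[\frac J2(\tau_1+\dots+\tau_k)^2]$. Let $P(M|k)$ be the law of its magnetization, and let $\theta_k=\CW_k(\tau_1\tau_2)\in(0,1)$ for $k\ge2$. We put
\[
\Lambda=\alpha c^2\sum_{k\ge0}e^{-c}\frac{c^k}{k!}\,\theta_{k+2}^2 .
\]
Fixing one spin and linearizing the square with a Gaussian integral shows that $\Lambda=1$ is the critical surface of \cite{AABCT}. The region $\Lambda<1$ is their parallel processing phase. Since $\Lambda<\alpha c^2$, it extends beyond the percolation threshold $\alpha c^2=1$.

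We next specify the initial states. Attach i.i.d.\ random labels to the nodes of $\B$. A \emph{local rule} gives each T-node (or link) a value through a fixed measurable function of its neighbourhood of some fixed radius, including the signs and labels there. We call $\s(0)$ \emph{locally prepared} if, for every $\eps>0$, some $\pm1$-valued local rule agrees with it outside an expected fraction $\eps$ of the sites for all large $N$. The updates at positive times are independent of $\s(0)$ and of the labels.

The quiescent state $\s\equiv-1$ and the uniformly random state are examples. So is the state left by an infection: start from either of these at time $-t_0$, and run the dynamics until time $0$ with an extra term $\sum_\mu\psi_\mu(t)M_\mu$ in the exponent, where the antigen loads $\psi_\mu(\cdot)$ are i.i.d.\ processes. The strength of the loads and the duration $t_0$ are arbitrary, provided they do not depend on $N$.

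To measure what is remembered, let $V_\ell(i)$ be the set of T-nodes within distance $2\ell$ of $i$ in $\B$. The \emph{decoupled law} on $V_\ell(i)$ is
\[
\pi_{i,\ell}(\s)\propto\exp\Big(\frac J2\sum_{\mu:\,d(i,\mu)<2\ell}M_\mu^2\Big).
\]
When the neighbourhood is a tree, each $M_\mu$ has law $P(M|k_\mu)$ under $\pi_{i,\ell}$, as predicted in \cite{AABCT} in the absence of cross-talk. Let $\Delta_{i,\ell}(t)$ be the total variation distance between $\pi_{i,\ell}$ and the marginal of $p_t$ on $V_\ell(i)$. Our order parameters are
\[
D_\ell(t)=\lim_{N\to\infty}\frac1N\sum_i\E\,\Delta_{i,\ell}(t)^2,\qquad
\overline D_\ell(t)=\sup\frac1t\int_0^tD_\ell(s)\,ds ,
\]
where the supremum runs over all locally prepared states. Because $p_t$ is conditioned on $\s(0)$, a small $D_\ell$ means both that the initial state is forgotten and that the clones have decoupled.

\begin{theorem}\label{t1}
Let $\Lambda<1$ and $\ell\ge1$.
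\begin{enumerate}
\item[(i)] As $t\to\infty$,
\[
\overline D_\ell(t)=\exp\Big[-(1+o(1))\sqrt{\frac{c}{2\beta}\ln t}\;\ln\ln t\Big].
\]
The lower bound already holds for $D_\ell(t)$ with the quiescent initial state.
\item[(ii)] For every locally prepared state, $D_\ell(t)\to0$ as $t\to\infty$.
\item[(iii)] The relative entropy satisfies $\limsup_N N^{-1}\E\,\KL(p_t|\pi)\to0$ as $t\to\infty$, uniformly over locally prepared states.
\end{enumerate}
\end{theorem}

Thus no infection, however long or strong, delays the recovery beyond a bound that depends only on $\alpha,c,\beta$. Relative entropy cannot increase, so the bound in (iii) persists at all later times, including times that grow with $N$. The decay in (i) is slower than any power of $t$, and its leading order does not depend on the load $\alpha$.

The slow decay comes from large patterns. Define $\overline D^{(k)}(t)$ in the same way as $\overline D_\ell(t)$, but use the total variation distance between $P(M|k)$ and the law of $M_\mu$ under $p_s$, and average over the patterns of size $k$.

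\begin{theorem}\label{t2}
Let $\Lambda<1$ and $t_k=\exp(x\beta k^2/2c)$. If $x>1$, then $\overline D^{(k)}(t_k)\to0$ as $k\to\infty$. If $0<x<1$, then $\liminf_k\overline D^{(k)}(t_k)\ge1/4$.
\end{theorem}

A large pattern embedded in the network therefore switches, to leading exponential order, as fast as an isolated one. This makes precise the estimate $\tau\sim e^{k\,\delta f}$ of \cite{AABCT}, with $\delta f\simeq\beta k/2c$. Each of these times is finite, but their Poisson average is infinite, which is the mechanism of weak ergodicity breaking in Bouchaud's trap model \cite{bouchaud}.

Let us now cross the critical surface, and consider the autocorrelation at age $t_w$,
\[
\mathcal C(t_w,t)=\lim_{N\to\infty}\frac1N\sum_i\E\,\s_i(t_w)\s_i(t_w+t).
\]
The state $\s(t_w)$ is itself locally prepared. Hence for $\Lambda<1$ we have $t^{-1}\int_0^t|\mathcal C(t_w,s)|\,ds\le2\overline D_1(t)^{1/2}$ at every age. For $\Lambda>1$ no such bound exists.

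\begin{theorem}\label{t3}
Let $\Lambda>1$. There are $\ell\ge1$ and $q>0$, depending only on $\alpha,c,\beta$, such that for every locally prepared state and every $t\ge0$,
\[
D_\ell(t)\ge q\qquad\text{and}\qquad\liminf_{t_w\to\infty}\mathcal C(t_w,t)\ge q .
\]
\end{theorem}

In the cross-talk phase, then, the finite size of the patterns does not give a finite relaxation time. The time needed to decorrelate grows without bound as the network ages.

The proofs are in the appendices, and we outline them here. Bounding the influence of a boundary by the sum of the influences of its spins would require $\theta_{k+2}$ in place of $\theta_{k+2}^2$ in $\Lambda$, and cannot reach the critical surface. We use instead that the free energy is bounded and decreases, so that $p_t$ is nearly in equilibrium on finite blocks at most times. This idea goes back to Holley \cite{holley} and was developed in \cite{shriver,LMRRW}. It lets us read off from $\s(t)$ an approximate solution of the cavity equations.

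The central step shows that, for $\Lambda<1$, an approximate solution produced by a local rule is close to zero, \emph{with a bound independent of the range of the rule}. We hide the random input of the rule gradually, and prove that the resulting uncertainty cannot cross a certain window. The strategy of perturbing the noise and excluding intermediate distances is that of Huang and Sellke \cite{HS}, who showed that Langevin dynamics finds no stable wells in spherical spin glasses. Here a correlation inequality of Ding, Song and Sun \cite{DSS} makes every solution stable, and we have to control sparse but large fluctuations as well as small ones. For this we extend Haagerup's inequality \cite{haagerup} to small subsets of $\B$. The first bound in Theorem \ref{t3} adapts an argument of Sly, given in \cite{lyons}; see also \cite{BSV}. Part (iii) of Theorem \ref{t1} uses the percolative entropy of \cite{AP}.

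In conclusion, the surface found by an equilibrium calculation is also the boundary of homeostasis for locally prepared states, and on its parallel side the recovery follows an explicit law. We leave open the case $\Lambda=1$, the sharp upper rate without time averaging, and whether initial states chosen with global knowledge of $\xi$ can be trapped when $\Lambda<1$.

\appendix

\section{The geometry of the network}

\subsection*{Conventions}
The graph $\B$ converges locally to the tree in which T-nodes have Poisson$(\alpha c)$ children and B-nodes have Poisson$(c)$ children. \emph{Generation} $n$ from $i$ consists of the T-nodes at distance $2n$. For a field $X$ on nodes or links we write
\[
[X]=\lim_{N\to\infty}\frac1N\E\sum_xX_x,\qquad \|X\|=[X^2]^{1/2}.
\]
The \emph{density} of a set is the value of $[\cdot]$ on its indicator. Quantities defined on tree-like neighbourhoods are set to zero elsewhere.

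Put $Y_i=J\sum_{\mu\sim i}k_\mu$, which has all exponential moments. A field is \emph{moderate} if it is bounded by a fixed polynomial in $e^{Y_i}$ and in the volume of a ball of fixed radius. For a moderate local field, $[X]$ is an expectation on the tree, and $N^{-1}\sum_xX_x\to[X]$ in probability. For moderate $Q,X\ge0$ and any $\eta>0$, H\"older's inequality gives
\begin{equation}\label{holder}
[QX]\le[X]^{1-\eta}[Q^{1/\eta}X]^\eta\le C[X]^{1-\eta}.
\end{equation}
Constants $C$ depend on $\alpha,c,\beta$ and on fixed parameters such as $\ell,\eta,p$, but never on the initial state or on the range of a rule.

Freezing the spins outside $V_n(i)$ affects $V_\ell(i)$ before time $t$ only if the spins along a geodesic from generation $n$ to generation $\ell$ are updated in order. On a tree this has probability at most
\begin{equation}\label{speed}
|V_n(i)|\,t^{n-\ell}/(n-\ell)!,
\end{equation}
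whatever the initial state and the antigen loads. The mean of \eqref{speed} vanishes as $n\to\infty$. Hence $\s(t)$ and the states left by infections are locally prepared, and the limits defining our order parameters exist. Since updates have rate one, $D_\ell(t)$ is Lipschitz in $t$ and $\mathcal C(t_w,t)$ is Lipschitz in $t_w$.

On a tree the signs $\xi$ can be removed by a gauge transformation, which leaves a ferromagnet. We use the following case of \cite[Theorem 1.1]{DSS}. In a finite ferromagnetic Ising model with arbitrary external fields $g$, possibly infinite at sites other than $j$,
\begin{equation}\label{dss}
0\le\tfrac12\big(\langle\s_i\,|\,\s_j=1\rangle_g-\langle\s_i\,|\,\s_j=-1\rangle_g\big)\le\langle\s_i\s_j\rangle_0 .
\end{equation}
(The lower bound is the FKG inequality.) On our trees the right side equals $w(i,j)$, where $w(x,y)$ is the product of $\theta_{k_\mu}$ over the B-nodes strictly between $x$ and $y$. For any node $x$ let
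\[
W_n(x)=\sum_{\text{T-nodes }j:\ d(x,j)=n}w(x,j)^2 .
\]
On T-nodes, $[W_{2n}]=\Lambda^n$.

\begin{lemma}\label{mom}
Let $\Lambda_p$ be defined like $\Lambda$ with $\theta^{2p}$ in place of $\theta^2$, and let $a_p=\max\prod_m\Lambda_{p_m}$, over positive integers $p_m$ with sum $p$. Then $[W_n^p]\le Ca^{n/2}$ for every $a>a_p$. If $\Lambda<1$, then $a_p<1$ and $a_p\to0$. If $\Lambda>1$, then $a_p=\Lambda^p$.
\end{lemma}

\begin{proof}
At a T-root, $W_{2n+2}=\sum_jw(i,j)^2W_{2n}^{(j)}$, where $j$ runs over the first generation and the $W_{2n}^{(j)}$ are independent copies. Expanding the power gives
\[
\E W_{2n+2}^p\le\Lambda_p\,\E W_{2n}^p+C\sum\prod_m\E W_{2n}^{p_m},
\]
with the sum over decompositions of $p$ into at least two parts. Since $\prod_ma_{p_m}\le a_p$, induction on $p$ proves the bound. At a B-root, $W_{2n+1}$ is a Poisson sum of copies of $W_{2n}$. Finally, $\Lambda_p\le\Lambda$ and $\Lambda_p\to0$, and every decomposition has either at least $\sqrt p$ parts or a part of size at least $\sqrt p$.
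\end{proof}

The same proof with $\theta\equiv1$ shows that the volume of a ball of radius $n$ has $p$-th moment at most $Cb_0^{pn}$, with $b_0>1$ independent of $p$. Put $b=2b_0^2$. Fix a scale $r\ge1$, and let
\[
\kappa=r^{-4}\ \text{ if }\Lambda<1,\qquad\kappa=\Lambda^{2r/3}\ \text{ if }\Lambda>1 .
\]
A node $x$ is \emph{regular} if its ball of radius $2r+2$ is a tree with at most $b^r$ nodes, its degree is at most $r^2$, and $W_n(x)W_{2r-n}(x)\le\kappa^2$ for $0\le n\le2r$. A T-node is \emph{good} if all nodes within distance $2r+2$ of it are regular.

By Markov's inequality, the volume condition fails with density at most $C2^{-pr}$. The condition on $W$ fails with density at most $Cr\kappa^{-2p}a^{r/2}$, for any $a>a_{2p}$. Here $p$ is arbitrary, so the density of irregular nodes decays faster than every exponential in $r$. By Cauchy--Schwarz and the volume bound, so does the density of T-nodes that are not good.

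Define a matrix on T-nodes by $\mathsf W_{ij}=w(i,j)$ if $i$ is good and $d(i,j)=2r$, and $\mathsf W_{ij}=0$ otherwise.

\begin{lemma}\label{sparse}
There is a constant $A$ such that, for each $r$, with probability tending to one, $|\mathsf Wg|_2\le9r\kappa|g|_2$ for all vectors $g$ with at most $e^{-Ar}N$ nonzero entries.
\end{lemma}

\begin{proof}
Let $\gamma=1/(20r)$. The expected number of sets of $s\le N/(ec)$ nodes that span at least $m=\lfloor(1+\gamma)s\rfloor+1$ links is at most
\[
\binom{N+\lfloor\alpha N\rfloor}{s}\binom{s^2}{m}\Big(\frac cN\Big)^m\le\big(C(s/N)^\gamma\big)^s .
\]
For a large constant $A'$, the sum over $s\le e^{-A'r}N$ tends to zero. So we may assume that every set of $s\le e^{-A'r}N$ nodes spans at most $(1+\gamma)s$ links. Take $A=A'+\ln b$.

We may also assume that $g\ge0$ is supported on regular nodes. The union $S$ of the balls of radius $2r$ around its support then has at most $e^{-A'r}N$ nodes. By the max-flow min-cut theorem, there are numbers $\varphi(x,y)\ge0$, for adjacent $x,y\in S$, with
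\[
\varphi(x,y)+\varphi(y,x)=1,\qquad\sum_y\varphi(x,y)\le1+\gamma .
\]
Consequently
\begin{equation}\label{flow}
\sum_{z\ne x}\varphi(y,z)\le\varphi(x,y)+\gamma .
\end{equation}
Call a non-backtracking path in $S$ \emph{ascending} if $\varphi\ge2/5$ at every step. Consider the ascending paths of a given length from a given node, and add up $\varphi$ over their last steps. By \eqref{flow}, this sum grows by a factor at most $1+5\gamma/2$ per step. For lengths up to $2r$ there are thus at most $\frac52e^{1/4}<4$ such paths.

Take a geodesic of length $2r$ from a good node $i$ to a node $j$ in the support of $g$. Cut it at the node $v$ where the first step with $\varphi<1/2$ begins, or at $v=j$ if there is none. The piece from $i$ to $v$ is ascending. By \eqref{flow}, all later steps have $\varphi<1/2+2r\gamma=3/5$, so the piece from $j$ to $v$ is ascending too. The node $v$ is regular, and $w(i,j)\le w(i,v)w(j,v)$.

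Write $i\nearrow_nv$ if an ascending path of length $n$ leads from $i$ to $v$. For $f\ge0$, Cauchy--Schwarz gives
\begin{align*}
\sum_{i,j}f_i\mathsf W_{ij}g_j
&\le\sum_{n=0}^{2r}\ \sum_{v\text{ regular}}\Big(\sum_{i\nearrow_nv}w(i,v)f_i\Big)\Big(\sum_{j\nearrow_{2r-n}v}w(j,v)g_j\Big)\\
&\le\kappa\sum_{n=0}^{2r}\sum_v\Big(\sum_{i\nearrow_nv}f_i^2\Big)^{1/2}\Big(\sum_{j\nearrow_{2r-n}v}g_j^2\Big)^{1/2}
\le3(2r+1)\kappa\,|f|_2|g|_2 .\qedhere
\end{align*}
\end{proof}

Reveal the label of each node independently with probability $\lambda$. Let $\F_\lambda$ be generated by the unsigned graph, the set of revealed nodes and their labels.

\begin{lemma}\label{op}
Let $g$ be a moderate field on T-nodes, given by a local rule of the unsigned graph, the labels and the revealed set. Let $L$ be an $\F_\lambda$-measurable matrix, also given by a local rule, with $|L_{ij}|\le\mathsf W_{ij}$. Then $\|Lg\|\le9r\kappa\|g\|$ if either
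\[
\text{\rm(a)}\ \ [\one_{g\ne0}]<e^{-Ar}\qquad\text{or}\qquad\text{\rm(b)}\ \ \E(g\,|\,\F_\lambda)=0 .
\]
For fields on links and $|L_{\mu i,\nu j}|\le\mathsf W_{ij}$, the same holds with $9r^3\kappa$ in place of $9r\kappa$.
\end{lemma}

\begin{proof}
Lemma \ref{sparse} bounds $L$ on vectors of small support. For links we lose a factor $r^2$, since the degrees involved are at most $r^2$. Events of vanishing probability do not affect the norms, because $g$ is moderate. Case (a) now follows from the law of large numbers for $\one_{g\ne0}$.

In case (b), condition on $\F_\lambda$ and take the Efron--Stein decomposition $g=\sum_{I\ne\emptyset}g^I$ in the hidden labels. Each $g^I$ is supported in a ball of fixed radius around any node of $I$. With probability tending to one, all such balls have volume $o(N)$, so the bound applies to every $g^I$. The $g^I$ are conditionally orthogonal, and so are the $Lg^I$. Summing the squares proves the claim.
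\end{proof}

\section{Local solutions of the cavity equations}

A \emph{message field} assigns to each link a number $u_{\mu i}$ with $|u_{\mu i}|\le Jk_\mu$. The cavity map is
\[
(\Phi u)_{\mu i}=\frac12\ln\frac{z_+}{z_-},\qquad
z_\pm=\sum_{\s_{\partial\mu}:\ \s_i=\pm1}\exp\Big(\frac J2M_\mu^2+\sum_{j\in\partial\mu\setminus i}\s_j\sum_{\nu\sim j,\ \nu\ne\mu}u_{\nu j}\Big).
\]
On a tree, $(\Phi^mu)_{\mu i}$ is the field that $i$ receives from the first $m$ generations of the branch through $\mu$, when the messages $u$ act on generation $m$. Its derivative in a message $u_{\nu j}$ acting there is half the difference of the means of $\s_j$ given $\s_i=\pm1$. By \eqref{dss}, this has modulus at most $w(i,j)$, for all real $u$. The second derivatives are half-differences of covariances, and have modulus at most $1$.

\begin{proposition}
Let $\Lambda<1$ and $0<\eta<1/4$. There is $C$ such that every message field given by a local rule, of any range, satisfies
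\[
\|u\|\le C\|u-\Phi u\|^{1-\eta}.
\]
\end{proposition}

\begin{proof}
Let $s_x$ be i.i.d.\ uniform signs on the nodes. On a tree, the products $s_is_\mu$ are i.i.d.\ uniform signs on the links. We may therefore replace each nonzero $\xi_i^\mu$ by $s_is_\mu$ without changing either norm. Include $s_x$ in the label of $x$. Then $s_iu_{\mu i}$ is a local message field for the model with all signs positive, and it has the same two norms. It changes sign when all the $s_x$ are reversed. So we may assume that all signs are positive and that $\E(u\,|\,\F_0)=0$.

Put
\[
\bar u=\E(u\,|\,\F_\lambda),\qquad\delta=u-\bar u,\qquad v(\lambda)=\|\delta\| .
\]
Given the neighbourhood, $\E\delta_{\mu i}^2$ is a polynomial in $\lambda$. Hence $v$ is continuous, by dominated convergence. Moreover $v(1)=0$ and $v(0)=\|u\|$.

Let $\eps>0$ satisfy $\eps\ge\|u-\Phi u\|$, and let $r\ge90$, so that $9r^3\kappa\le1/10$. Write $\|\cdot\|_*$ for the norm restricted to links whose T-node is good. The other links contribute to $v$ at most a quantity $\omega_r$ that is independent of $u$ and decays faster than every exponential in $r$. Since $\Phi^r\bar u$ is $\F_\lambda$-measurable, and $\bar u$ is the best such approximation to $u$,
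\begin{equation}\label{split}
v\le\omega_r+\|u-\Phi^ru\|_*+\|\Phi^ru-\Phi^r\bar u\|_* .
\end{equation}
Let $(\mathsf Sg)_{\mu i}$ be the sum of $g_{\nu j}$ over the links with $d(i,j)\le2r$. The good rows of $\mathsf S$ form a matrix with row and column sums at most $b^r$, so $\|\mathsf Sg\|_*\le b^r\|g\|$. Telescoping gives $|u-\Phi^ru|\le\mathsf S|u-\Phi u|$ on good links. The middle term of \eqref{split} is thus at most $b^r\eps$.

For the last term, put $a=b^{-2r}/10$, $\delta'=\delta\one_{|\delta|\le a}$ and $\delta''=\delta-\delta'$. Let $L$ consist of the good rows of the Jacobian of $\Phi^r$ at $\bar u$, and regard $\mathsf W$ as a matrix on links. On good links, the derivative bounds give
\begin{align*}
|\Phi^ru-\Phi^r\bar u-L\delta|
&\le|\Phi^r(\bar u+\delta)-\Phi^r(\bar u+\delta')|+|L\delta''|+|\Phi^r(\bar u+\delta')-\Phi^r\bar u-L\delta'|\\
&\le2\mathsf W|\delta''|+\tfrac12(\mathsf S|\delta'|)^2
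\le2\mathsf W|\delta''|+ab^r\,\mathsf S|\delta| .
\end{align*}
By Lemma \ref{op}(b), $\|L\delta\|\le v/10$. Also $ab^r\|\mathsf S|\delta|\|_*\le v/10$. Suppose now that $v\le v_r:=ae^{-Ar}$. Then $[\one_{\delta''\ne0}]\le v^2/a^2<e^{-Ar}$, and Lemma \ref{op}(a) gives $\|\mathsf W|\delta''|\|\le v/10$. Inserting these bounds in \eqref{split}, we find that for every $\lambda$,
\[
v(\lambda)\le v_r\quad\Longrightarrow\quad v(\lambda)\le2(\omega_r+b^r\eps).
\]

Take $r=\lfloor\zeta\ln(1/\eps)\rfloor$, with $\zeta>0$ so small that $b^r\le\eps^{-\eta}$ and $v_r\ge\eps^{1/2}/10$. For small $\eps$ we have $r\ge90$, $\omega_r\le\eps$ and $4\eps^{1-\eta}<v_r$. The continuous function $v$ vanishes at $\lambda=1$ and avoids the interval $(4\eps^{1-\eta},v_r]$. Hence $v(0)\le4\eps^{1-\eta}$. For the remaining $\eps$ it suffices that $\|u\|\le\|Jk_\mu\|<\infty$.
\end{proof}

By approximation, the proposition also applies to local functions of a locally prepared state.

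\section{Equilibration on blocks}

Here $\Lambda$ is arbitrary. Fix integers $K,R\ge1$. A T-node is \emph{slow} if it belongs to a pattern of size larger than $K$. Slow nodes have density at most $\alpha cP_K$, where $P_K=\mathbb P(\mathrm{Poisson}(c)\ge K)$. Let $U_i$ be $V_R(i)$ with the slow nodes removed. Let $\tilde p_{t,i}$ be obtained from $p_t$ by resampling the spins in $U_i$ from $\pi$, given all the others, and let $\eps_i(t)=\|p_t-\tilde p_{t,i}\|_{\rm TV}$.

\begin{lemma}\label{block}
There are a constant $C_0$ and a locally defined set of \emph{tame} T-nodes, whose balls of radius $4R+4$ are trees, with the following properties. The other T-nodes have density at most $2e^{-R}$, and for any initial state
\[
\limsup_N\int_0^\infty\frac1N\E\sum_{i\text{ tame}}\eps_i(t)^2\,dt\le\Gamma:=\exp\big(\tfrac12JK^2+K+C_0R\big).
\]
\end{lemma}

\begin{proof}
\emph{Tame nodes.} Root the neighbourhood at $i$. For a B-node $\mu$, let $G_\mu$ be the total size of the patterns two levels below it, and let $G_0=\sum_{\mu\sim i}k_\mu$. Let $G^*$ be the maximum of $G_0+\sum G_\mu$ along descending paths from $i$ of length less than $2R$.

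On the tree, let $F_n(\mu)$ be the sum of $\exp\sum G_\nu$ over the descending paths from $\mu$ that contain $n$ B-nodes, and let $x_n=\E\,e^{k_\mu}F_n(\mu)$. If $n_\mu$ is the number of patterns two levels below $\mu$, and $m=\E e^{k_\mu}$, then
\[
x_{n+1}=\E\big(e^{k_\mu}n_\mu m^{n_\mu-1}\big)\,x_n .
\]
This factor and $x_1$ are finite. Treating the root in the same way gives $\E e^{G^*}\le C^R$. Call $i$ tame if its ball of radius $4R+4$ is a tree with at most $e^{C_1R}$ nodes and $G^*\le C_1R$. For large $C_1$, the density bound follows from Markov's inequality.

\emph{A Poincar\'e inequality.} Let $i$ be tame. Fix the spins outside $U_i$, and write $\pi'$ for the conditional measure. We use canonical paths, as in \cite{BKMP}, with an encoding that charges the barrier of a pattern only once.

Split $U_i$ into groups: the root, and the children of each B-node. Each group has at most $K$ spins. Order the groups depth-first, with parents before descendants. Go from $\s$ to $\s'$ by changing one spin at a time, group by group.

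Consider a step inside the group of $\mu$, and let $\tau$ be either end of this step. Let $\tau^\circ$ equal $\s'$ on the groups up to and including that of $\mu$, and $\s$ on the later ones. Let $\tau^*$ be the opposite combination. A pattern $\nu$ contributes equally to $\pi'(\s)\pi'(\s')$ and to $\pi'(\tau^\circ)\pi'(\tau^*)$, unless its parent has been processed and its children in $U_i$ have not. In that case the exponents differ by at most $4Jk_\nu$. Such patterns hang from the root or lie two levels below a B-node on the path to $\mu$, so their total size is at most $G^*$.

Next, $\tau^\circ$ and $\tau$ differ only in the current group. Hence $\pi'(\tau^\circ)\le\exp(\frac12JK^2+2JG^*)\pi'(\tau)$, and the same bound holds for the root group. Altogether,
\[
\pi'(\s)\pi'(\s')\le e^{JK^2/2+6JG^*}\,\pi'(\tau)\pi'(\tau^*).
\]
The step, the configuration $\tau^*$ and the restriction of $\s'$ to the current group determine $(\s,\s')$. The equilibrium flow through a step is at least half the smaller weight of its ends, and paths have length at most $|U_i|$. The canonical path bound therefore gives, for every function $f$,
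\begin{equation}\label{poincare}
\Var_{\pi'}f\le\Gamma'\sum_{j\in U_i}\pi'(\Var_jf),\qquad\Gamma'=2^{K+1}e^{JK^2/2+(6J+1)C_1R},
\end{equation}
where $\Var_j$ is the variance in $\s_j$ given the other spins.

\emph{Dissipation.} Let $f=p_t/\pi$ and $\mathcal D_j=\pi(\Var_j\sqrt f)$. The inequality $(x-y)\ln(x/y)\ge4(\sqrt x-\sqrt y)^2$ gives $\frac d{dt}\KL(p_t|\pi)\le-4\sum_j\mathcal D_j$. Since $\KL(p_0|\pi)\le N\ln2+\frac J2\sum_\mu k_\mu^2$, we obtain $\E\int_0^\infty\sum_j\mathcal D_j\,dt\le CN$.

Bounding total variation by the Hellinger distance and using \eqref{poincare},
\[
\eps_i^2\le\pi\Big(\big(\sqrt f-\sqrt{\pi'(f)}\big)^2\Big)\le2\pi\big(\Var_{\pi'}\sqrt f\big)\le2\Gamma'\sum_{j\in U_i}\mathcal D_j .
\]
Each $j$ lies in $U_i$ for at most $e^{C_1R}$ tame nodes $i$. Summing over $i$ and integrating completes the proof.
\end{proof}

Put $\mathcal E(t)=\liminf_NN^{-1}\E\sum_{i\text{ tame}}\eps_i(t)^2$. By Fatou's lemma, $\int_0^\infty\mathcal E\le\Gamma$. In particular, any sequence of times tending to infinity can be shifted by $o(1)$ so that $\mathcal E\to0$ along it. In estimates at a fixed time, we let $N\to\infty$ along a subsequence that realizes this lower limit.

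\section{The parallel processing phase}

Throughout this appendix $\Lambda<1$.

\begin{lemma}\label{main}
There is $a>0$ such that, for all $\ell\ge1$ and $0<\eta<1$, and uniformly in $K$, $R\ge2\ell$, $t$ and the locally prepared state,
\[
D_\ell(t)\le C\big(P_K+e^{-aR}+\mathcal E(t)^{1/2}\big)^{1-\eta}.
\]
\end{lemma}

\begin{proof}
Denote the sum in brackets by $y$. Below, $\eta$ is an arbitrarily small exponent that may change from line to line. Call $i$ \emph{exceptional} if it is not tame or if $V_\ell(i)$ contains a slow node. By \eqref{holder}, exceptional nodes have density at most $2e^{-R}+CP_K^{1-\eta}$.

Let $n=\lfloor R/2\rfloor$. Let $u^{(n)}_{\mu i}(\s)$ be the field that $i$ receives from the branch through $\mu$ when generation $n$ and the slow nodes other than $i$ are clamped to $\s$. This is a message field. If $i$ is not exceptional, then $(\Phi u^{(n)})_{\mu i}=u^{(n+1)}_{\mu i}$.

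Take such an $i$, and sample $\s$ from $\tilde p_{t,i}$. Condition on all spins except $\s_i$ and the non-slow spins in generations $1,\dots,n$ of the branch. The conditional law is an Ising model on the branch, ferromagnetic after a gauge transformation. The mean of $\s_i$ is $\tanh(g+u^{(n+1)}_{\mu i})$, where $g$ is the field from the other patterns at $i$.

Now reveal the spins of generation $n$ one at a time. The mean of $\s_i$ is a martingale that ends at $\tanh(g+u^{(n)}_{\mu i})$. By \eqref{dss}, revealing $\s_j$ gives an increment of variance at most $w(i,j)^2$. Both arguments of $\tanh$ have modulus at most $Y_i$. Returning from $\tilde p_{t,i}$ to $p_t$, we get
\[
p_t\big((u^{(n+1)}_{\mu i}-u^{(n)}_{\mu i})^2\big)\le\cosh^4(Y_i)\,W_{2n}(i)+4Y_i^2\eps_i .
\]
Put $u=u^{(n)}(\s(t))$. At exceptional nodes we use $|u-\Phi u|\le2Y_i$. Summing over links, and using Cauchy--Schwarz, Lemma \ref{mom} with $p=2$, and \eqref{holder}, we obtain $\|u-\Phi u\|^2\le Cy^{1-\eta}$ for a suitable $a>0$. The Proposition then gives $\|u\|^2\le Cy^{1-\eta}$.

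Again let $i$ be non-exceptional. Under $\tilde p_{t,i}$, condition on the slow spins and on the spins outside $V_{\ell+n-1}(i)$. The law on $V_\ell(i)$ is then $\pi_{i,\ell}$ tilted by $\exp\sum_jh_j\s_j$. Here $j$ runs over generation $\ell$, and $h_j$ is the sum of $u^{(n)}_{\nu j}$ over the children $\nu$ of $j$. The tilt changes the law in total variation by at most
\[
X_i=\min\Big(1,\sum_{j\in V_\ell(i)}\sum_{\nu\sim j}|u^{(n)}_{\nu j}|\Big).
\]
Therefore $\Delta_{i,\ell}\le2\eps_i+p_t(X_i)$. By Cauchy--Schwarz and an exchange of sums, $[X^2]\le[Qu^2]$ for a moderate $Q$ that depends only on $\ell$. One more use of \eqref{holder} proves the lemma.
\end{proof}

\begin{lemma}\label{trap}
Let $k=k_\mu\ge2$ and $M_\mu(0)=k$. Put $Y'=\sum_{j\in\partial\mu}(Y_j-Jk)$. Given $\xi$ and $\s(0)$, the probability that $M_\mu\le0$ at some time before $t$ is at most
\[
(1+kt)\,2^k\exp\big(2Y'-\tfrac12J(k^2-1)\big).
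\]
\end{lemma}

\begin{proof}
The other patterns exert on $j\in\partial\mu$ a field of modulus at most $Y_j-Jk$. By the monotone coupling, the spins $\xi_j^\mu\s_j$ dominate the Curie--Weiss dynamics in the fields $-(Y_j-Jk)$, started from all plus. Let $\rho$ be the invariant law of the latter, and let $S=\{|\sum_j\tau_j|\le1\}$. The stationary chain visits $S$ before time $t$ with probability at most $(1+kt)\rho(S)$. The chain started from all plus does so with probability at most $(1+kt)\rho(S)/\rho(+)$, which gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
(i) Let $k^*=\sqrt{2\ln t/J}$, so that $k^*\ln k^*\sim\sqrt{(c/2\beta)\ln t}\,\ln\ln t$. Choose
\[
K=\lfloor(1-\eta)k^*\rfloor,\qquad R=\lfloor\eta\ln t/(2C_0)\rfloor .
\]
Then $\Gamma/t$ and $e^{-aR}$ are bounded by negative powers of $t$, while $\ln(1/P_K)\sim(1-\eta)k^*\ln k^*$. Average Lemma \ref{main} over time and apply Jensen's inequality:
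\[
\overline D_\ell(t)\le C\big(P_K+e^{-aR}+(\Gamma/t)^{1/2}\big)^{1-\eta}.
\]
As $\eta$ is arbitrary, this is the upper bound.

For the lower bound, start from $\s\equiv-1$ and take $k=\lceil(1+\eta)k^*\rceil$. The patterns of size $k$ that meet no other pattern and have only negative signs have density
\[
\alpha e^{-c}\frac{c^k}{k!}\,2^{-k}e^{-\alpha ck}=e^{-(1+o(1))k\ln k}.
\]
By Lemma \ref{trap}, each of them keeps $M_\mu>0$ until time $t$ with probability $1-o(1)$. Under the decoupled law, $M_\mu>0$ has probability at most $1/2$. So their members have $\Delta_{i,\ell}(s)\ge1/4$ for all $s\le t$, when $t$ is large.

(ii) Fix $K$ and $R$. Since $D_\ell$ is Lipschitz, we may shift a sequence of times so that $\mathcal E\to0$. Lemma \ref{main} gives $\limsup_tD_\ell(t)\le C(P_K+e^{-aR})^{1-\eta}$. Now let $K,R\to\infty$.

(iii) Write $H$ for Shannon entropy. Then
\[
\KL(p_t|\pi)=\ln\mathcal Z-\frac J2\sum_\mu p_t(M_\mu^2)-H(p_t).
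\]
The left side is non-increasing, so it suffices to bound its average over $[0,t]$. Let $z_k=2^{-k}\sum_\tau e^{J(\sum\tau_j)^2/2}$, and let $I_k$ be the relative entropy of $\CW_k$ with respect to the uniform law. Then $\frac J2\CW_k(M^2)=\ln z_k+I_k$.

Jensen's inequality in the signs gives $\E\ln\mathcal Z\le N\ln2+\E\sum_\mu\ln z_{k_\mu}$. By (i), the time average of $[\frac J2M_\mu^2]$ tends to $[\ln z_{k_\mu}+I_{k_\mu}]$. It remains to show that the time-averaged entropy per site is asymptotically at least $s_*=\ln2-[I_{k_\mu}]$.

Order the T-nodes by independent uniform marks, and let $O_i$ be the set of predecessors of $i$ in $V_R(i)$. Put $s_R=[H_{\pi_{i,R}}(\s_i\,|\,\s_{O_i})]$. On a tree, this conditional entropy does not depend on the signs.

We first claim that $s_R\ge s_*$. Consider an auxiliary experiment on the unsigned graph. Draw $\s$ uniformly, and then draw the signs so that the vectors $(\xi_i^\mu\s_i)_{i\in\partial\mu}$ are independent with laws $\CW_{k_\mu}$. Then
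\[
H(\s\,|\,\xi)=H(\s)+H(\xi\,|\,\s)-H(\xi)\ge N\ln2-\sum_\mu I_{k_\mu}.
\]
Given only the signs within distance $2R$ of $i$, the spins in $V_R(i)$ have law $\pi_{i,R}$. The chain rule, with all other conditioning dropped, yields $\E H(\s\,|\,\xi)\le Ns_R+o(N)$. This proves the claim.

For $p_t$ we add conditioning instead:
\[
H(p_t)\ge\sum_iH_{p_t}\big(\s_i\,\big|\,\s_{O_i},\s_{V_R(i)^c}\big).
\]
Let $i$ be tame, with no slow node in $V_R(i)$. The conditional entropy of one spin is uniformly continuous in total variation, whatever is conditioned on \cite{AF}. So we may replace $p_t$ by $\tilde p_{t,i}$, with an error that vanishes with $\eps_i$.

The $i$-th term then becomes the mean of a bounded function of $\s_{V_{R+1}(i)}$, namely the entropy of $\s_i$ under $\pi$ given $O_i$ and generation $R+1$. Taking this mean under $\pi_{i,R+1}$ instead costs at most $\eps_i+\Delta_{i,R+1}$. Finally we drop the conditioning on generation $R+1$. By the martingale argument of Lemma \ref{main}, this changes the conditional mean of $\s_i$ by at most $W_{2R+2}(i)$ in mean square, and $[W_{2R+2}]=\Lambda^{R+1}$.

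By Lemma \ref{block} and part (i), all these errors vanish on average when $N$, $t$, $K$ and $R$ tend to infinity in this order, uniformly in the locally prepared state. The time-averaged entropy per site is thus at least $s_R-o(1)\ge s_*-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Patterns of size $k$ have density $e^{-(1+o(1))k\ln k}$. On a tree, the distance of $M_\mu$ from $P(M|k)$ is at most $\Delta_{i,1}$ for any $i\in\partial\mu$. By \eqref{holder} and Theorem \ref{t1}(i),
\[
\overline D^{(k)}(t_k)\le Ce^{(1+o(1))k\ln k}\,\overline D_1(t_k)^{1-\eta}=\exp\big[(1-(1-\eta)\sqrt x+o(1))\,k\ln k\big].
\]
For $x>1$ and small $\eta$, this tends to zero.

For $x<1$, set $\s_i(0)=\xi_i^\mu$ if $i$ belongs to exactly one pattern $\mu$ of size $k$, and $\s_i(0)=-1$ otherwise. This is a local rule. All but a fraction $o(1)$ of the patterns of size $k$ meet no other pattern of that size and have $Y'\le k^{3/2}$, since the mean of $Y'$ is $O(k)$. By Lemma \ref{trap}, they keep $M_\mu>0$ until time $t_k$ with probability $1-o(1)$. Their distance from $P(M|k)$ is then at least $1/2-o(1)$.
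\end{proof}

\section{The cross-talk phase}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $\xi_{ij}$ be the product of the signs along the geodesic from $i$ to $j$, and put
\[
X_i(\s)=\s_i\sum_j\mathsf W_{ij}\xi_{ij}\s_j .
\]
Then $|X_i|\le b^r$, and $\pi_{i,r}(X_i)=W_{2r}(i)$ for good $i$.

Replace the signs by $s_is_\mu$, as in the proof of the Proposition, so that $\xi_{ij}=s_is_j$. For a local rule $\s$, the field $g_i=s_i\s_i$ is centred given $\F_0$. Lemma \ref{op}(b) gives $[X]\le\|g\|\,\|\mathsf Wg\|\le9r\Lambda^{2r/3}$. By approximation, the same bound holds for $\s(t)$. Hence
\[
2b^rD_r(t)^{1/2}\ge\Lambda^r-[\one_{\text{not good}}W_{2r}]-9r\Lambda^{2r/3}.
\]
The middle term tends to zero as $r\to\infty$, by Cauchy--Schwarz and Lemma \ref{mom}. Fix $r$ such that the right side is at least $1$. Then $D_r(t)\ge q_0:=(2b^r)^{-2}$ for all $t$.

For the second claim, take $R>r$ and $n=R-r$. Choose $K$ so that the nodes $i$ with a slow node in $V_R(i)$ have density at most $e^{-R}$. Let $m_j(\s)$ be the mean of $\s_j$ under $\pi$, given the spins outside $V_n(j)$. We write $\|m\|$ for its norm at $\s(t_w)$. Consider a tame $i$ with $U_i=V_R(i)$.

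Under $\tilde p_{t_w,i}$, given the spins outside $V_R(i)$, the law on $V_r(i)$ is a tilt $\pi^h$ of $\pi_{i,r}$ by fields $|h_j|\le Y_j$. Pinsker's inequality, applied in both directions, gives
\[
4\|\pi^h-\pi_{i,r}\|_{\rm TV}^2\le\KL(\pi^h|\pi_{i,r})+\KL(\pi_{i,r}|\pi^h)=\sum_{j\in V_r(i)}h_j\,\pi^h(\s_j).
\]
Since $V_n(j)\subset V_R(i)$, the number $\pi^h(\s_j)$ is a conditional expectation of $m_j$. Therefore
\[
\Delta_{i,r}(t_w)^2\le2\eps_i^2+\sum_{j\in V_r(i)}Y_j\big(p_{t_w}(|m_j|)+\eps_i\big).
\]
Averaging over $i$, we obtain, with $C_2$ independent of $R$ and $K$,
\begin{equation}\label{mag}
q_0\le C_2\big(\|m\|+\mathcal E(t_w)^{1/2}+e^{-R}\big).
\end{equation}

Now freeze the spins outside $V_n(i)$ from time $t_w$ on. By \eqref{speed}, this changes $\mathcal C(t_w,t)$ by an amount $o_R(1)$ that vanishes as $R\to\infty$ at fixed $t$, uniformly in $t_w$. Started from $\tilde p_{t_w,i}$, and given the frozen spins, the restricted dynamics is stationary and reversible. By the spectral theorem, the autocorrelation of $\s_i$ is then at least the square of its mean $m_i$. Returning to $p_{t_w}$,
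\begin{equation}\label{plateau}
\mathcal C(t_w,t)\ge\|m\|^2-C\big(\mathcal E(t_w)^{1/2}+e^{-R}\big)-o_R(1).
\end{equation}
Take any sequence $t_w\to\infty$, and shift it by $o(1)$ so that $\mathcal E(t_w)\to0$. This does not change the limit points of $\mathcal C(t_w,t)$. Combine \eqref{mag} with \eqref{plateau}, and then let $R\to\infty$. We get $\liminf_{t_w}\mathcal C(t_w,t)\ge(q_0/C_2)^2$. The theorem follows with $\ell=r$ and $q=\min\{q_0,(q_0/C_2)^2\}$.
\end{proof}

\end{document}
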